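# Deletion-Star Residuals Beyond One and Other Limits of Two-Order Ceilings for Cost-Preserving Unsplittable Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A common-point cell is a single-source unsplittable flow instance whose shared arcs are the prefixes of two orders of the terminals, and whose cost counts the terminals routed early. Nikolenko bounded the cost-preserving overload of such a cell by $1+B$, where $B$ is its deletion-star residual. He conjectured that the largest residual at complement mass $q$ is $(q-1)/q$, which would keep every cell below overload 2. We show how far this method and two related bounds can be taken. Throughout, $d_{\max}=1$.

*Deletion stars:* a cell with at most $p$ distinct demands has $B\le p/2$. This bound is best possible for $p=1$ and, as $q\to\infty$, for $p=2$. For every $\varepsilon>0$ and all sufficiently large $q$, we construct a cell with three nearly equal demands and
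$$B\ \ge\ \tfrac98-\varepsilon .$$
The conjecture is therefore false, and the bound $1+B$ cannot give a ceiling below $17/8$ for the class. The same family refutes the proposed multi-star identity.

*Complement mass two:* the optimal overload constant on these cells is exactly $9/8$. The previous ceiling was $3/2$.

*Two-way rounding:* for each integer $M\ge1$ there are two-order systems with $k$ terminals on which every rounding with all prefix counts accurate to $\pm M$ has a prefix load off by at least $(\log_2k)/(128M)-M$. No count-accurate refinement of Knuth's rounding has a constant weighted radius.

## 1 Introduction

In *single-source unsplittable flow* we are given an acyclic digraph with arc costs, a source, terminals with demands $d_1,\dots,d_k$, and a fractional flow $\mathbf x$ meeting the demands. We must choose one path per terminal so that the resulting load vector $\mathbf y$ stays close to $\mathbf x$. Dinitz, Garg and Goemans [4] achieve $y_a\le x_a+d_{\max}$ on every arc. Goemans conjectured that this can be done without increasing the cost, and Rybin [10] gave a counterexample.

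Nikolenko [9] studied the least $C$ for which $y_a\le x_a+Cd_{\max}$ can be combined with cost preservation on *common-point cells*. Besides the lower bound $C\ge1.28249\ldots$, he introduced upper-bound tools for this class. The main one is the *deletion star*: select one terminal too many, then subtract one fractional unit from the selected terminals. If the remaining prefix error is at most $B$, the selection has overload at most $1+B$. He proved $B\le\frac12$ at complement mass two and conjectured that the worst residual $B_q$ at complement mass $q$ equals $(q-1)/q$.

We ask how far these upper bounds can be improved. Our results are summarized in Table 1.

**1. The residual frontier.** Let $B_q^{(p)}$ be the supremum of $B$ over cells of complement mass $q$ with at most $p$ distinct demands. We prove
$$B_q^{(1)}=\tfrac12\quad(q\ge2),\qquad \lim_{q\to\infty}B_q^{(2)}=1,\qquad \tfrac98\le\liminf_{q\to\infty}B_q^{(3)}\le\tfrac32$$
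(Theorems 4.2 and 4.5, Corollary 5.3). The conjectured limit 1 is thus correct for two demand values and wrong for three. This refutes the conjecture in Open Problem 10.3 of [9]. The lower bound $9/8$ persists if any fixed number of terminals may be routed fractionally.

**2. The multi-star identity fails.** Open Problem 10.2 of [9] asks whether the multi-star threshold of a cell always equals its critical constant. Corollary 5.4 gives a cell whose threshold is infinite.

**3. The exact ceiling at complement mass two.** Theorem 6.1 lowers the ceiling of [9, Corollary 6.8] from $3/2$ to $9/8$, which is optimal.

**4. A barrier for the Knuth transfer.** The rounding of [9, Theorem 7.2] keeps the *number* of selected terminals in every prefix within 1 of its fractional value, and deduces a load bound that can be linear in $k$. Theorem 7.1 shows that every rounding with bounded count error can be forced to have load error $\Omega(\log k)$.

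| Quantity | In [9] | Here |
|---|---|---|
| Residual, equal demands, any $q\ge2$ | supremum at least $1/2$ | exactly $1/2$ |
| Residual, two demands, $q\to\infty$ | conjectured at most $1$ | exactly $1$ |
| Residual, three demands, $q\to\infty$ | conjectured at most $1$ | in $[9/8,\,3/2]$ |
| Overload at complement mass two | at most $3/2$ | exactly $9/8$ |
| Load error with bounded count error | $O(k)$ | $\Omega(\log k)$ |

*Table 1: Worst-case values, with $d_{\max}=1$.*

**Scope and verification.** We do not determine $B_q$ for any fixed $q\ge3$, and we do not decide whether overload 2 always suffices. All instances are explicit and no proof relies on computation. The instances of Sections 4 and 5 are exponentially large in their accuracy parameter.

Sections 2 and 3 give background. Section 4 treats one and two demand values, and Section 5 treats three. Sections 6 and 7 prove the last two results, and Section 8 lists open problems.

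## 2 Related work

**Additive rounding for unsplittable flows.** Traub, Vargas Koch and Zenklusen [13] obtain cost preservation with error $2d_{\max}$ on planar instances. Swamy, Traub, Vargas Koch and Zenklusen [12] turn face-preserving rounding with two-sided error into cost-preserving rounding at the price of a factor two. For general acyclic digraphs, Kumar and Swamy [7] prove cost-preserving two-sided error $O(\log k)\,d_{\max}$. They also obtain error $d_{\max}$ when *every* terminal may use two paths. Our Theorem 5.2 shows that splitting a bounded number of terminals is not enough, already within common-point cells. Bérczi, Liu, Reis and Tarnawski [3] refuted two-sided error $d_{\max}$ without costs.

**Two-way rounding and discrepancy.** Knuth [6] proved that any vector in $[0,1]^k$ can be rounded with error less than 1 on all prefixes of two given orders. Three orders admit no constant bound [8]. Bansal, Rohwedder and Svensson [2] study the weighted two-order problem. Theorem 7.1 concerns its weighted and unweighted versions simultaneously. The idea of recording an online adversary in a binary tree, which we use there, comes from the lower bound of Bansal, Jiang, Meka, Singla and Sinha [1] for vector sums along tree paths. The online argument behind it goes back to Spencer's balancing games [11].

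## 3 Preliminaries

The definitions in this section are from [9].

### 3.1 Cells

Take a directed path from the source, called the *spine*, and number its arcs. Terminal $i$ has an interval $I_i$ of spine arcs and two private exit arcs, an *early* one just before $I_i$ and a *late* one just after it. All the intervals share an arc. The fractional flow sends a *share* $f_i\in[0,1]$ of the demand $d_i\in(0,1]$ through the late exit.

A routing is a vector $\mathbf z\in\{0,1\}^k$, with $z_i=1$ for late. More generally, for $\mathbf u\in[0,1]^k$ we put $e_i=u_i-f_i$ and define the error on spine arc $a$ as
$$X(a)=\sum_{i:\,a\in I_i}d_ie_i .$$
The overload of an exit arc never exceeds 1.

Let $\pi$ order the terminals by increasing left endpoint and $\sigma$ by decreasing right endpoint. Each set $\{i:a\in I_i\}$ is a prefix of $\pi$ or of $\sigma$. A *prefix* will always mean a prefix of one of these two orders.

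Every early path costs 1 and every late path costs 0. A routing therefore preserves cost exactly when its *rank* $\sum_iz_i$ is at least $\sum_if_i$. Write $\sum_if_i=m-1+\eta$ with $m$ an integer and $0<\eta\le1$. The *complement mass* of the cell is $q=k-m+1$. Its *critical constant* is the least maximum overload of a routing of rank at least $m$.

### 3.2 Deletion stars and multi-stars

Residuals are defined on the limiting face $\eta=0$, where $\sum_if_i=k-q$ for an integer $q\ge1$.

**Definition 3.1.** A *deletion star* is a vector $\mathbf u=\mathbf 1_S-\mathbf c$, where $|S|=\sum_if_i+1$ and the *credit* vector $\mathbf c\ge0$ is supported on $S$ and has sum 1. The *residual* is
$$B=\min_{\mathbf u}\ \max_{P\text{ prefix}}\ \sum_{i\in P}d_i(u_i-f_i),$$
where the minimum is over deletion stars.

We measure the distance of $\mathbf u$ from integrality by
$$\varphi(\mathbf u)=\sum_i\min(u_i,1-u_i).$$
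A deletion star satisfies $\sum_ie_i=0$ and $\varphi(\mathbf u)\le1$. Our lower bounds use no other property of it.

**Definition 3.2.** Let $\mathcal V^\uparrow$ consist of the routings of overload at most 1, together with all routings obtained from these by changing one coordinate from 0 to 1. The *multi-star threshold* is the least $C$ such that $\mathbf f$ is a convex combination of members of $\mathcal V^\uparrow$ of overload at most $C$. It is infinite if no such $C$ exists.

## 4 The exact frontier for one and two demands

### 4.1 An upper bound

We begin with a one-sided rounding lemma for unit demands.

**Lemma 4.1.** *Let $E$ carry two orders, let $\mathbf f\in[0,1]^E$, and let $0\le a\le|E|$ be an integer with $\kappa=a-f(E)\in(-1,1]$. Then some $S\subseteq E$ of size $a$ satisfies*
$$|S\cap P|\le f(P)+\tfrac{1+\kappa}2\qquad\text{for every prefix }P.$$

*Proof.* Put $b(P)=\lfloor f(P)+(1+\kappa)/2\rfloor\ge0$ for nonempty prefixes, and $b(\varnothing)=0$. For each order, the constraints $|S\cap P|\le b(P)$ define a matroid with rank function $A\mapsto\min_P\,(b(P)+|A\setminus P|)$. By the matroid intersection theorem [5], it suffices to show that
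$$b(P)+b(Q)+|E\setminus(P\cup Q)|\ \ge\ a$$
for every prefix $P$ of the first order and every prefix $Q$ of the second.

If both are nonempty, the left side exceeds $f(E)+(1+\kappa)-2=a-1$. If exactly one is nonempty, it exceeds $f(E)+(1+\kappa)/2-1$, which is at least $a-1$ because $\kappa\le1$. If both are empty, it equals $|E|$. The left side is an integer, so the claim follows. $\square$

**Theorem 4.2.** *If the demands take at most $p$ distinct values, then $B\le p/2$, for all orders and every $q\ge1$.*

*Proof.* Split the terminals into classes $E_1,\dots,E_p$ of equal demand. The fractional parts of the numbers $f(E_j)$ add up to an integer $g$. We choose integers $a_j$ as follows.

- If $g\ge1$, at least $g+1$ of the numbers $f(E_j)$ are not integers. Round $g+1$ of these up and round all the others down.
- If $g=0$, some class has $f(E_j)<|E_j|$, since $q\ge1$. Add 1 to that number and keep the others.

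In both cases $0\le a_j\le|E_j|$, the numbers $\kappa_j=a_j-f(E_j)$ lie in $(-1,1]$, and $\sum_j\kappa_j=1$. Lemma 4.1 gives sets $S_j\subseteq E_j$, and their union $S$ has size $\sum_if_i+1$.

Renumber the classes so that $\kappa_1>0$. Then $S_1$ is nonempty. Put credit $\frac12$ on the first element of $S_1$ in $\pi$ and credit $\frac12$ on its first element in $\sigma$; these may be the same element.

A prefix meeting $S_1$ contains credit at least $\frac12$, so class 1 contributes unweighted error at most $\kappa_1/2$ to it. To a prefix missing $S_1$, class 1 contributes at most 0. Every other class contributes at most $(1+\kappa_j)/2$. These bounds are nonnegative and the demands are at most 1, so the weighted error is at most
$$\frac{\kappa_1}2+\sum_{j\ge2}\frac{1+\kappa_j}2=\frac p2 .\qquad\square$$

By [9, Theorem 6.9], for every fixed $q\ge2$ there are equal-demand cells whose residuals tend to $\frac12$. Hence $B_q^{(1)}=\frac12$.

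### 4.2 Strands and cables

Both of our residual lower bounds use the following layout. Fix positive integers $L$ and $H$. Number the spine arcs $0,\dots,2LH-1$ and cut them into consecutive *strands* of $H$ arcs each:
$$U_0,\dots,U_{L-1},\ V_0,\dots,V_{L-1}.$$
For $0\le j,j'<L$ and $0\le\tau<H$, a terminal *placed on $(U_j,V_{j'})$ at time $\tau$* has the interval
$$[\,jH+\tau,\ (L+j')H+\tau-1\,].$$
Its *lag* is $\lambda=j'-j$. We call it *anchored* if $\tau=0$.

All these intervals contain arc $LH-1$, so we obtain a common-point cell. An interval of lag $\lambda$ has $(L+\lambda)H$ arcs. Consequently the average of $X$ over the whole spine is
$$\overline X=\frac1{2L}\sum_id_i(L+\lambda_i)\,e_i. \tag{1}$$

Number the arcs inside each strand $0,\dots,H-1$. From position $\tau-1$ to position $\tau$ of a strand, $X$ changes only through terminals placed at time $\tau$. Such a terminal changes $X$ by $+d_ie_i$ on its $U$-strand and by $-d_ie_i$ on its $V$-strand. Anchored terminals cause no change inside any strand.

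**Definition 4.3 (cable).** Let $n,K\ge2$ and $H=n^{K-1}$. Let $Z_1,\dots,Z_K$ be distinct strands, taken alternately from the $U$-strands and the $V$-strands, starting with either kind. Assign a demand to each *link* $\{Z_j,Z_{j+1}\}$. For each $1\le\tau<H$, let $j$ be the index with $n^{j-1}\mid\tau$ and $n^j\nmid\tau$. Place a terminal on the link $\{Z_j,Z_{j+1}\}$ at time $\tau$, with the demand of that link and share $1/n$. These terminals form a *cable*.

On a cable, a nearly integral vector must leave almost one unit of capacity unused on average.

**Lemma 4.4.** *Suppose that the demands of a cable lie in $[\delta,1]$ and that every other terminal placed on its strands is anchored. Let $\mathbf u\in[0,1]^k$ satisfy $X\le\beta$ on these strands, and let $\varphi_0$ be the contribution of the cable's terminals to $\varphi(\mathbf u)$. Then the average of $X$ over the strands of the cable is at most*
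$$\beta-\Big(1-\frac1K\Big)\Big(1-\frac1n\Big)\delta+\frac{\varphi_0}K .$$

*Proof.* Let $X_j(\tau)$ be the error at position $\tau$ of $Z_j$, and put $\Sigma_j=X_1+\dots+X_j$. A *$j$-block* is a maximal set of times on which $\lfloor\tau/n^{j-1}\rfloor$ is constant. A terminal of the cable is *interior* to a block if the block contains both its time $\tau$ and $\tau-1$.

Terminals interior to a $j$-block $Q$ use only the strands $Z_1,\dots,Z_j$. Hence $\Sigma_j$ is constant on $Q$, with value $\Sigma_j(Q)$, say. Let $\varphi_Q$ be the contribution of the interior terminals to $\varphi(\mathbf u)$, and put $\delta'=(1-1/n)\delta$. We claim that
$$\Sigma_j(Q)\le j\beta-(j-1)\delta'+\varphi_Q. \tag{2}$$

For $j=1$ a block is a single time, and (2) follows from $X\le\beta$. Now let $Q$ be a $(j+1)$-block. It consists of $j$-blocks $Q_0,\dots,Q_{n-1}$, separated by $n-1$ terminals on the link $\{Z_j,Z_{j+1}\}$. These terminals have a common demand $d$. Let $u_1,\dots,u_{n-1}$ be their coordinates, and let $z_i\in\{0,1\}$ be nearest to $u_i$. With a sign that depends only on the link,
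$$\Sigma_j(Q_s)=\Sigma_j(Q_0)\pm d\sum_{i\le s}\Big(u_i-\frac1n\Big).$$

The $n$ numbers $\sum_{i\le s}(z_i-1/n)$, for $0\le s<n$, are distinct multiples of $1/n$. Two of them therefore differ by at least $1-1/n$. So there are $s$ and $s'$ with
$$\Sigma_j(Q_{s'})\le\Sigma_j(Q_s)-\delta'+\sum_{i=1}^{n-1}|u_i-z_i| .$$
Evaluating $\Sigma_{j+1}$ at a time in $Q_{s'}$ gives $\Sigma_{j+1}(Q)\le\Sigma_j(Q_{s'})+\beta$. Now apply (2) to $Q_s$. The separating terminals are not interior to $Q_s$, so the two error terms add up to at most $\varphi_Q$. This proves (2) for $Q$.

The set of all times is a $K$-block, and the required average is $\Sigma_K/K$. $\square$

### 4.3 Two demands

By (1), demands inversely proportional to interval lengths make $\overline X$ a multiple of $\sum_ie_i$. A deletion star then has $\overline X=0$, so the unused capacity in Lemma 4.4 must appear as positive error elsewhere.

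**Theorem 4.5.** *For every $n\ge2$ and all sufficiently large $q$, some cell of complement mass $q$ with demands $1$ and $n/(n+1)$ has $B\ge1-3/n$. Hence $\lim_{q\to\infty}B_q^{(2)}=1$.*

*Proof.* Take $L=n$ and one cable, with $K=2n$, on the strands
$$V_0,U_0,V_1,U_1,\dots,V_{n-1},U_{n-1}.$$
Links of lag 0 get demand 1, and links of lag 1 get demand $n/(n+1)$.

Add anchored terminals of lag 0 and demand 1. The first has a share that makes $\sum_if_i$ an integer. Each further one has share 0 and raises $q$ by one, so every sufficiently large $q$ occurs.

Every terminal has $d_i(L+\lambda_i)=n$. By (1), a deletion star has $\overline X=\frac12\sum_ie_i=0$. Lemma 4.4 with $\varphi_0\le1$ gives
$$\max_aX(a)\ \ge\ \Big(1-\frac1{2n}\Big)\frac{n-1}{n+1}-\frac1{2n}\ \ge\ 1-\frac3n .$$
Theorem 4.2 gives the matching upper bound. $\square$

## 5 Three demands push the residual past one

With a third demand we can divide the spine into windows whose average errors are confined to grids of spacing $\frac14$. We shift these grids against each other. The averages then cannot all be equal, and the largest exceeds their mean by almost $\frac18$.

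**The construction.** Fix $n\ge3$ and put
$$W=2(n-1),\qquad L=nW,\qquad K=2W,\qquad H=n^{K-1}.$$
Every terminal has one of three *types* $\theta$:

| Type $\theta$ | Lag $\lambda$ | Demand $d$ |
|---|---|---|
| $-1$ | $-(n-1)$ | $1$ |
| $0$ | $0$ | $1-\frac1{2n}$ |
| $1$ | $n$ | $1-\frac1n$ |

In all three cases,
$$d\lambda=(n-1)\,\theta,\qquad d\,(L+\lambda)=(n-1)(2n-1). \tag{3}$$

For $\rho=0,\dots,n-1$, *window* $\rho$ consists of the strands $U_j$ and $V_j$ with $\rho W\le j<(\rho+1)W$. Inside a window we number the strands of each kind from 0 to $W-1$. Put
$$j_a=(n-1+an)\bmod(2n-1),\qquad 0\le a<W .$$
Since $\gcd(n,2n-1)=1$, these residues are distinct. The one omitted index, $a=2n-2$, would give the residue $2n-2$. So the $j_a$ run through $0,\dots,W-1$. Moreover, $j_{a+1}-j_a\in\{n,-(n-1)\}$.

Each window $\rho$ receives:

1. a cable on $V_{j_0},U_{j_0},V_{j_1},U_{j_1},\dots,V_{j_{W-1}},U_{j_{W-1}}$, each link having the demand that the table assigns to its lag;
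2. one anchored terminal of type 1 on $(U_0,V_n)$, with share $\rho/n$.

Finally, window 0 may receive any number of anchored terminals of type 0, with arbitrary shares. We call these *padding*, and we write $\mathcal I_n$ for any cell obtained in this way.

**Example 5.1.** For $n=3$, each half of the spine has $L=12$ strands, and each cable runs through $V_2,U_2,V_0,U_0,V_3,U_3,V_1,U_1$. The intervals have $10H$, $12H$ and $15H$ arcs, with demands $1$, $\frac56$ and $\frac23$ respectively.

**Theorem 5.2.** *In $\mathcal I_n$, every $\mathbf u\in[0,1]^k$ with $\varphi(\mathbf u)\le t\le n$ satisfies*
$$\max_aX(a)\ \ge\ \frac98+\frac{2n-1}{4n}\sum_i(u_i-f_i)-\frac3n-\frac32\sqrt{\frac tn}\,,$$
*where $a$ ranges over the spine arcs.*

*Proof.* Let $\beta=\max_aX(a)$ and $T=\sum_id_ie_i$. Let $A_\rho$ be the average of $X$ over window $\rho$, and let $\varphi_\rho$ be the contribution of that window's terminals to $\varphi(\mathbf u)$.

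*Step 1: the overall average.* By (1) and (3),
$$\frac1n\sum_\rho A_\rho=\frac{2n-1}{4n}\sum_ie_i. \tag{4}$$

*Step 2: the cables.* Apply Lemma 4.4 with $\delta=1-1/n$. Since $K\ge2n$ and $K\ge4$, it gives
$$A_\rho\le b+\frac{\varphi_\rho}4,\qquad\text{where } b=\beta-1+\frac5{2n}. \tag{5}$$

*Step 3: the grids.* Window $\rho$ has $2WH$ arcs. The interval of a terminal from an earlier window contains all of its $U$-strands and none of its $V$-strands. For a later window it is the other way round. In both cases the interval covers $WH$ arcs of window $\rho$. A terminal of window $\rho$ itself covers $(W+\lambda_i)H$ of them. By (3),
$$A_\rho=\frac T2+\frac1{2W}\sum_{i\text{ in window }\rho}d_i\lambda_ie_i=\frac T2+\frac14\sum_{i\text{ in window }\rho}\theta_i(u_i-f_i).$$

Let $\mathbf z$ be a nearest 0/1 vector to $\mathbf u$, and put
$$\widehat A_\rho=\frac T2+\frac14\sum_{i\text{ in window }\rho}\theta_i(z_i-f_i).$$
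Then $|\widehat A_\rho-A_\rho|\le\varphi_\rho/4$.

The cables contribute the same amount to $\sum\theta_if_i$ in every window. Padding contributes nothing, and the anchored terminal of type 1 contributes $\rho/n$. Hence
$$4(\widehat A_\rho-\widehat A_{\rho'})\equiv\frac{\rho'-\rho}n\pmod 1 .$$
In particular, any two of the numbers $\widehat A_\rho$ differ by at least $1/(4n)$.

*Step 4: summation.* By (5), $\widehat A_\rho\le b+\varphi_\rho/2$. Put $\gamma=\sqrt{t/n}\le1$, and let $s$ be the number of windows with $\varphi_\rho>\gamma$. Then $s\le n\gamma$.

On the other $n-s$ windows, the values $\widehat A_\rho$ are at most $b+\gamma/2$ and are $1/(4n)$ apart. Therefore
$$\sum_\rho\widehat A_\rho\ \le\ nb+\frac{n\gamma}2+\frac t2-\frac{(n-s)(n-s-1)}{8n}.$$
We have $(n-s)(n-s-1)\ge n^2-2ns-n$ and $\sum_\rho A_\rho\le\sum_\rho\widehat A_\rho+t/4$. Dividing by $n$ gives
$$\frac1n\sum_\rho A_\rho\ \le\ b-\frac18+\frac1{8n}+\frac34\gamma+\frac34\gamma^2\ \le\ \beta-\frac98+\frac3n+\frac32\gamma .$$
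Together with (4), this is the stated inequality. $\square$

**Corollary 5.3.** *For every $n\ge3$ and all sufficiently large $q$, some cell of complement mass $q$ with demands $1-\frac1n$, $1-\frac1{2n}$ and $1$ has*
$$B\ \ge\ \frac98-\frac3n-\frac3{2\sqrt n}.$$
*In particular $\liminf_qB_q^{(3)}\ge\frac98$, and $B_q>1$ for all sufficiently large $q$.*

*Proof.* Use padding, as in Theorem 4.5, to arrange $\sum_if_i=k-q$. Apply Theorem 5.2 with $t=1$ and $\sum_ie_i=0$. The bound exceeds 1 for $n=200$. $\square$

So the ceilings $1+B_q$ do not converge to 2: their lower limit is at least $17/8$. Allowing $t$ units of credit in place of one does not help. For every fixed $t$, Theorem 5.2 gives the same limit $9/8$.

**Corollary 5.4.** *Some common-point cell has infinite multi-star threshold.*

*Proof.* Take $\mathcal I_{48}$, padded so that $\sum_if_i=m-1+\frac1{10}$ for an integer $m$. Let $\mathbf z$ be a routing of overload at most 1. Theorem 5.2 with $t=0$ gives
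$$1\ \ge\ \frac{17}{16}+\frac{95}{192}\sum_i(z_i-f_i).$$
Thus $\sum_i(z_i-f_i)<-\frac18$, and $\mathbf z$ has rank at most $m-2$. Every member of $\mathcal V^\uparrow$ then has rank at most $m-1<\sum_if_i$. Hence $\mathbf f\notin\operatorname{conv}\mathcal V^\uparrow$. $\square$

The critical constant of a cell is always finite, so the multi-star identity fails.

**Remark 5.5.** Theorem 5.2 also applies to cost-preserving routings, which have $t=0$ and $\sum_ie_i\ge1-\eta$. Letting $\eta\to0$ and $n\to\infty$ shows that the supremum of the critical constants is at least $13/8$, above the value $4/3$ conjectured in [9]. We make no attempt to optimize this by-product.

## 6 The exact ceiling at complement mass two

At complement mass two, $B\le\frac12$ is sharp, but the passage from $B$ to $1+B$ is not. We keep the idea, from the proof of [9, Theorem 6.6], of intersecting two heavy prefixes, and dispense with credits.

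**Theorem 6.1.** *The supremum of the critical constants of common-point cells of complement mass two is $9/8$.*

*Proof. Upper bound.* Put $w_i=1-f_i$ and $\mu_i=d_iw_i$, and let $Y=\sum_i\mu_i$. Then $Y\le\sum_iw_i<2$.

The routing that sends only terminal $j$ early preserves cost. Its error is $\mu(P)$ on a prefix $P$ not containing $j$, and at most $Y-d_j$ on a prefix containing $j$. If $Y\le\frac98$, any $j$ will do. Otherwise put $t=Y-\frac98\in(0,1)$.

For each order, consider the terminals whose predecessors have $\mu$-mass at most $\frac98$. They form a prefix of mass greater than $\frac98$, so the remaining terminals have mass less than $t$. Let $A$ be the intersection of these two prefixes. Then $s=\mu([k]\setminus A)<2t$.

It suffices to find $j\in A$ with $d_j\ge t$. Suppose there is none. Then $w_j\ge\mu_j/t$ on $A$, while $w_j\ge\mu_j$ everywhere. Since $t<1$ and $s<2t$,
$$\sum_iw_i\ \ge\ s+\frac{Y-s}t\ >\ 2t+\frac{Y-2t}t\ =\ 2t+\frac9{8t}-1\ \ge\ 2 .$$
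The last step is the inequality of arithmetic and geometric means. This contradicts $\sum_iw_i<2$.

*Lower bound.* The value $9/8$ is the limit of Rybin's family [10], as noted in [9]; we include an instance for completeness. Take the intervals $[0,2],[1,3],[2,4]$ with
$$\mathbf d=(1,\tfrac34,1),\qquad\mathbf f=(\tfrac14,\tfrac12+\eta,\tfrac14),\qquad 0<\eta<\tfrac12 .$$
A cost-preserving routing sends at least two terminals late. The late pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ cause overload at least $\frac98-\frac34\eta$ on arcs 1, 2 and 3, respectively. Let $\eta\to0$. $\square$

## 7 Count-accurate rounding has unbounded load error

For a two-order system and $\mathbf z\in\{0,1\}^k$, define the *count error* and the *load error* as
$$\max_P\Big|\sum_{i\in P}(z_i-f_i)\Big|\qquad\text{and}\qquad\max_P\Big|\sum_{i\in P}d_i(z_i-f_i)\Big| .$$
The Knuth transfer of [9] has count error below 1. One might hope that a larger constant leaves enough freedom to bound the load error too. It does not, even without costs.

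**Theorem 7.1.** *For all integers $M,J\ge1$ there is a two-order system with $k=2^J-1$ terminals, all shares $\frac12$, and at most $8M+1$ distinct demands in $[\frac12,1]$, in which every $\mathbf z$ with count error at most $M$ has load error at least*
$$\frac J{128M}-\frac{7M}8 .$$

*Proof.* The terminals are the words over $\{-1,+1\}$ of length less than $J$, viewed as the nodes of a complete binary tree. Let $\nu(v)$ be the sum of the letters of $v$, and set
$$d_v=\begin{cases}\dfrac34-\dfrac{\nu(v)}{16M}&\text{if }|\nu(v)|\le4M,\\[2mm] \dfrac34&\text{otherwise.}\end{cases}$$
Let $\pi$ be the preorder of the tree and $\sigma$ its postorder.

Fix a node $v$. The nodes that precede $v$ in preorder and are not its ancestors form a prefix of $\sigma$. Adding the path from the root to $v$ gives a prefix of $\pi$. So every path from the root is a difference of two nested prefixes.

Suppose $\mathbf z$ has count error at most $M$ and load error $\Delta$. Put $s_v=2z_v-1$. On every path $R$ from the root,
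$$\Big|\sum_{v\in R}s_v\Big|\le4M,\qquad\Big|\sum_{v\in R}d_vs_v\Big|\le4\Delta. \tag{6}$$

Start with the empty word $v_0$, and obtain $v_{j+1}$ by appending the letter $s_{v_j}$ to $v_j$. Put $\nu_j=\nu(v_j)$ for $0\le j\le J$. Then $\nu_j=\sum_{i<j}s_{v_i}$, so $|\nu_j|\le4M$ by (6). Hence the first formula for $d_v$ applies along the whole path.

Since $\nu_{j+1}^2-\nu_j^2=2\nu_js_{v_j}+1$, we obtain
$$\sum_{j<J}d_{v_j}s_{v_j}=\frac34\nu_J-\frac{\nu_J^2-J}{32M}\ \ge\ \frac J{32M}-3M-\frac M2 .$$
By (6), the left side is at most $4\Delta$. $\square$

**Corollary 7.2.** *For $k=2^J-1$ with $J\ge256$, there is a two-order system with shares $\frac12$ and demands in $[\frac12,1]$ in which every rounding has count error or load error greater than $\lfloor\sqrt J/16\rfloor$.*

*Proof.* Take $M=\lfloor\sqrt J/16\rfloor$. Then $J/(128M)\ge2M$, so the bound of Theorem 7.1 exceeds $M$. $\square$

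**Remark 7.3.** The obstruction comes from requiring accurate counts. On the system of Theorem 7.1, applying Knuth's theorem separately to each demand class gives load error below $8M+1$, independently of $k$.

## 8 Discussion and open problems

Single deletion stars certify overload 2 whenever there are at most two demand values. They stop doing so at three, however close those values are. The multi-star relaxation is no substitute, since it can be infeasible. A constant bound on the load error of two-order rounding, if one exists, must give up any constant bound on the count error. None of these results rules out the universal overload constant 2 conjectured in [9].

**Open Problem 8.1 (the residual frontier).** Determine the asymptotic value of $B_q^{(3)}$ within $[\frac98,\frac32]$. Is $\sup_qB_q^{(p)}$ bounded as $p\to\infty$?

**Open Problem 8.2 (small complement mass).** Find the least $q$ with $B_q>\frac12$ and the least $q$ with $B_q>1$.

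**Open Problem 8.3 (counts against loads).** Does every two-order system admit a rounding with count error $O(1)$ and load error $O(\log k)$? By Theorem 7.1, this would be optimal.

## References

[1] N. Bansal, H. Jiang, R. Meka, S. Singla, and M. Sinha. Prefix discrepancy, smoothed analysis, and combinatorial vector balancing. In *ITCS 2022*.

[2] N. Bansal, L. Rohwedder, and O. Svensson. Flow time scheduling and prefix Beck–Fiala. In *STOC 2022*. arXiv:2202.02217.

[3] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy, 2026. arXiv:2608.13983.

[4] Y. Dinitz, N. Garg, and M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 19(1):17–41, 1999.

[5] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[6] D. E. Knuth. Two-way rounding. *SIAM Journal on Discrete Mathematics*, 8(2):281–290, 1995.

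[7] N. Kumar and C. Swamy. Single-source minimum-cost unsplittable flow in general directed graphs, 2026. arXiv:2612.31717.

[8] A. Newman and A. Nikolov. A counterexample to Beck's conjecture on the discrepancy of three permutations, 2011. arXiv:1104.2922.

[9] S. Nikolenko. Deletion-star ceilings and a 1.28249… lower bound for cost-preserving single-source unsplittable flows. Preprint, July 2026.

[10] D. Rybin. A counterexample to Goemans' cost-preserving unsplittable flow conjecture. Announcement, July 2026.

[11] J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23(1):68–74, 1977.

[12] C. Swamy, V. Traub, L. Vargas Koch, and R. Zenklusen. Unsplittable cost flows from unweighted error-bounded variants. In *SOSA 2026*. arXiv:2510.21287.

[13] V. Traub, L. Vargas Koch, and R. Zenklusen. Single-source unsplittable flows in planar graphs. In *SODA 2024*. arXiv:2308.02651.
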